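# A Sharp Order Barrier for Diffusion Walks on a Hyperfinite Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperfinite walk reproduces a diffusion to second order only if its increments have Gaussian kurtosis. We ask how high the order can be made when the walk must stay on its grid. If one step has variance $s$ in grid units, this amounts to asking how many moments an integer-valued random variable can share with a Gaussian of variance $s$. We prove that the answer is
$$
c_*s+\frac{\log s}{2\gamma_*}+O(1),\qquad c_*\approx10.94,\quad \gamma_*\approx2.30,
$$
uniformly in the mean. Both constants are given explicitly through elliptic integrals. The highest order of consistency is half this number, for all smooth drift and diffusion coefficients.

In several dimensions, the barrier is governed by the shortest integer vector in the metric of the diffusion tensor. The same expansion holds for all diagonal tensors and for an open set of anisotropic ones.

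## 1. Introduction

Since Anderson's construction of Brownian motion [1], nonstandard analysis has represented diffusions as random walks with infinitesimal steps. Krishnan [10] recently formulated score-based generative modeling for such walks, on a grid whose mesh $\delta x$ is a finite multiple of $\sqrt{\delta t}$. Theorem 6.1 of that paper shows that the second-order error of the master equation vanishes when the increment has kurtosis $\kappa=3$. Its concluding section proposes designing increments that suppress further Taylor residuals.

Off the grid, Gauss–Hermite quadrature removes any prescribed number of residuals. On the grid, nonnegativity of the transition probabilities is an obstruction. An integer-valued $J$ satisfies $J^4\ge J^2$, so a centered step with $\kappa=3$ must have variance at least $\delta x^2/3$. This suggests our question: *what is the highest order of consistency that a given grid can support?*

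The associated moment problem is familiar at fixed order. Positive lattice quadratures for the Gaussian weight underlie lattice Boltzmann models, and their admissible variances have been computed for particular stencils [3, 16, 17]. Realizability of a finite moment sequence is characterized on $\mathbb N_0$ in [7] and studied on $\mathbb Z$ in [8]. Tanaka and Toda [18] reweight a discrete approximation to match prescribed moments. On a bounded interval, Wilson [20] showed that the number of equispaced nodes needed for a positive rule grows quadratically with the degree. The accuracy barriers of Iserles and Strang [9] concern stable advection schemes with a prescribed stencil. We know of no earlier determination of the asymptotic degree for the Gaussian weight with an unrestricted stencil.

Two classical arguments bracket the answer. The spacing of Hermite zeros and the Chebyshev–Markov–Stieltjes separation theorem allow at most about $2\pi^2s\approx19.7s$ moments. A Nyquist sampling argument, given in Section 5, produces about $\pi^2s/2\approx4.9s$. Neither constant is the true one.

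### 1.1 Summary of results

For $s>0$ and $m\in\mathbb R$, let $N(s,m)$ be the supremum of the integers $n$ such that some finitely supported probability law on $\mathbb Z$ has the same moments of order at most $n$ as $\mathcal N(m,s)$. Define $N(\Sigma,m)$ in the same way on $\mathbb Z^d$, using total degree.

For $k\in(0,1)$, let $K$ and $E$ be the complete elliptic integrals of modulus $k$, and put
$$
\alpha=2kK,\qquad \beta=2K,\qquad \theta=4K(K-E),\qquad c=4KE-2(1-k^2)K^2 .
$$
Define $\eta>0$ by
$$
\int_0^\eta\frac{u^2+\theta}{\sqrt{(u^2+\alpha^2)(u^2+\beta^2)}}\,du=\pi,
$$
and set
$$
\gamma=\log\frac{\sqrt{\eta^2+\alpha^2}+\sqrt{\eta^2+\beta^2}}{\sqrt{\beta^2-\alpha^2}},\qquad
S=c\gamma-\tfrac12\sqrt{(\eta^2+\alpha^2)(\eta^2+\beta^2)} .
$$
The function $S(k)$ has exactly one zero $k_*$ (Lemma 3.1), and a subscript $*$ denotes evaluation there. Numerically, $k_*\approx0.967$, $c_*\approx10.94$, $\gamma_*\approx2.30$ and $\beta_*\approx5.56$. No proof uses these decimals.

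1. **Sharp Moment Barrier.** As $s\to\infty$, uniformly in $m$,
$$N(s,m)=c_*s+\frac{\log s}{2\gamma_*}+O(1)$$
(Theorem 4.1).

2. **Maximal Order of Consistency.** For a smooth diffusion with diffusion coefficient $a$, put $s=\operatorname{st}(a\,\delta t/\delta x^2)$. The highest order of a grid walk is $\frac12c_*s+\frac1{4\gamma_*}\log s+O(1)$ (Corollary 4.2). The coefficients need not be frozen.

3. **Anisotropic Diffusion.** Let $\lambda=\min\{v^\top\Sigma v:0\ne v\in\mathbb Z^d\}$. In each fixed dimension, as $\lambda\to\infty$,
$$(\pi^2/2-o(1))\lambda\le N(\Sigma,m)\le(c_*+o(1))\lambda .$$
For a class of tensors containing all diagonal ones, the expansion in item 1 holds with $s=\lambda$ and an error independent of $d$ (Theorem 5.1).

### 1.2 Broader outlook

**Where the Constant Comes From.** An obstruction is a polynomial that is nonnegative on the grid but has negative Gaussian mean. By Poisson summation, its grid sum and its integral differ mainly through the first aliased Fourier mode. Our obstructions vanish at every grid point of a long central interval, and their zeros follow the constrained equilibrium measure that Douglas and Kazakov [4] found in two-dimensional Yang–Mills theory. At degree $cs$, the largest possible ratio of the aliased mode to the grid sum is of order $s^{-1/2}e^{sS}$. The barrier is reached when this ratio is of order one, which accounts for both terms of the expansion.

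Section 2 reduces consistency to moment matching. Section 3 proves a growth estimate for polynomials sampled on the grid, and Section 4 derives the barrier. Section 5 treats several dimensions, and Section 6 concludes. The properties of the equilibrium measure are verified in Appendix A.

## 2. Hyperfinite grid walks and their order of consistency

Let $b$ and $a>0$ be standard smooth functions of $(t,x)$, and write $\mathcal L_t=b\,\partial_x+\frac a2\partial_x^2$. We omit stars on extensions of standard functions. Let $\delta t$ and $\delta x$ be positive infinitesimals with $\delta t/\delta x^2$ appreciable. Fix a finite point $(t,x)$ and put $s=\operatorname{st}(a(t,x)\delta t/\delta x^2)$.

**Definition 2.1 (Order of a Grid Step).** A *grid step* is a transition $x\mapsto x+\delta x\,J$, where the internal random variable $J$ takes values in a standard finite subset of $\mathbb Z$. For a standard integer $r\ge1$, it has *order $r$* if every standard smooth $\psi$ satisfies
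$$
\frac1{\delta t^{\,r}}\Big(\mathbb E_{\rm int}\,\psi(x+\delta x\,J)-\sum_{j=0}^r\frac{\delta t^{\,j}}{j!}\big((\partial_t+\mathcal L_t)^j\psi\big)(t,x)\Big)\approx0. \tag{1}
$$

For constant coefficients and $r=2$, this is the adjoint form of the second-order consistency studied in [10, Theorem 6.1].

**Proposition 2.2 (Reduction to Moments).** *If a grid step has order $r$, then $N(s,0)\ge2r$. Conversely, suppose that a finitely supported law on $\mathbb Z$ with at least $2r+1$ atoms matches the moments of $\mathcal N(0,s)$ through order $2r$. Then a grid step of order $r$ exists.*

*Proof.* **1. Target Moments.** We have $(\partial_t+\mathcal L_t)^j\psi=\sum_{i\le2j}q_{j,i}\psi^{(i)}$ with smooth coefficients, where $q_{j,2j}=(a/2)^j$ and $q_{j,0}=0$ for $j\ge1$. The sum in (1) therefore equals $\sum_{i\le2r}\mu_i\,\delta x^i\psi^{(i)}(x)/i!$, with
$$
\mu_i=i!\sum_{i/2\le j\le r}\frac{q_{j,i}(t,x)\,\delta t^{\,j}}{j!\,\delta x^i}.
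$$
Here $\mu_0=1$, and $\operatorname{st}\mu_i$ is the $i$-th moment of $\mathcal N(0,s)$. By Taylor's theorem, (1) is equivalent to
$$
\sum_{i\le2r}e_i\,\psi^{(i)}(x)/i!\approx0,\qquad e_i=(\mathbb E_{\rm int}J^i-\mu_i)\,\delta x^{i-2r}.
$$

**2. Necessity.** Take $\psi(y)=(y-\operatorname{st}x)^l$ for $0\le l\le2r$. The resulting matrix is infinitely close to the identity, so every $e_i$ is infinitesimal. The standard parts of the probabilities of $J$ give the required law.

**3. Sufficiency.** The Vandermonde matrix of $2r+1$ atoms is standard and invertible. An infinitesimal change of their probabilities therefore makes the moments equal to $\mu_0,\dots,\mu_{2r}$, and it preserves positivity. ∎

**Example 2.3 (Order Five under the CFL Condition).** The Courant–Friedrichs–Lewy condition in [10, Definition 2.3] restricts $s$ to $(0,1]$. The polynomial $\prod_{j=0}^5(y^2-j^2)$ is nonnegative on $\mathbb Z$. With $u=s-1$, its mean under $\mathcal N(0,s)$ is
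$$
s\,(10395u^5+3465u^3-330u^2+198u-12),
$$
which is negative for $s\le1$. Hence order six is impossible. At $s=1$, consider the symmetric law with
$$
\big(\mathbb P(|J|=j)\big)_{j=0}^5=\frac{(120624,\ 146370,\ 32640,\ 2685,\ 80,\ 1)}{302400}.
$$
Its even moments of orders $2$ to $10$ are $1,3,15,105,945$, so order five is attained. Finite computations of this kind are standard for lattice Boltzmann models [3].

## 3. Polynomials sampled on the grid

The arguments from here on are standard ones.

### 3.1 The equilibrium potential

**Lemma 3.1 (Douglas–Kazakov Measure and Its Saddle).** *For each $k\in(0,1)$ there is an even continuous density $\rho$ of total mass $c$. It equals $1$ on $[-\alpha,\alpha]$, vanishes outside $(-\beta,\beta)$, and satisfies*
$$
\rho'(y)=-\frac{y^2-\theta}{\pi\sqrt{(y^2-\alpha^2)(\beta^2-y^2)}}\quad(\alpha<y<\beta),\qquad 0<\theta<\alpha^2. \tag{2}
$$
*Put $U(z)=\int\log|z-t|\,\rho(t)\,dt$. There are a real constant $\ell$ and a function $\varphi$, holomorphic in the upper half-plane and continuous on its closure, such that*
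$$
\operatorname{Re}\varphi(z)=U(z)-\ell-\tfrac12\operatorname{Re}z^2-2\pi\operatorname{Im}z \tag{3}
$$
*and the following hold.*

*(a) For real $y$, we have $\operatorname{Re}\varphi(y)\ge0$ if $|y|\le\beta$, and $\operatorname{Re}\varphi(y)\le-\frac12(|y|-\beta)_+^2$ if $|y|\ge\alpha$.*

*(b) We have $\eta>\pi$, $\operatorname{Re}\varphi(i\eta)=S$, $\varphi'(i\eta)=0$ and $\varphi''(i\eta)<0$. Moreover, $\operatorname{Re}\varphi(x+i\eta)\le S-x^2/C$ for all real $x$, with $C$ locally uniform in $k$.*

*(c) The functions $c$ and $S$ are smooth in $k$, with $dc/dk>0$ and $dS/dc=\gamma>0$. The function $S$ has exactly one zero.*

The proof is in Appendix A. Up to normalization, $\rho$ is the measure of [4], studied rigorously in [11, 12]. It solves a constrained energy problem of the kind treated by Rakhmanov [14] and Dragnev and Saff [5].

Throughout Sections 3 and 4, $k$ lies in a fixed compact neighborhood of $k_*$ in $(0,1)$, and $s$ is large. All constants are independent of $k$, $s$ and $m$. We rescale the grid to
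$$\Lambda=(\mathbb Z-m)/s,$$
so that the Gaussian weight becomes $e^{-sy^2/2}$.

Let $\zeta\in(\alpha,\beta)$ be the point where $\rho(\zeta)=\frac12$, and let $\mathcal Z=\{\pm\alpha,\pm\zeta,\pm\beta\}$. Put
$$
H(z)=\prod_{w\in\mathcal Z}(z-w),\qquad D(z)=\min\{1,\operatorname{dist}(z,\mathcal Z)\},\qquad \varepsilon(z)=\log\frac{2+|z|}{D(z)} .
$$
Errors of size $O(\varepsilon)$ in an exponent will be absorbed by a fixed power of $H$, at a bounded cost in degree.

### 3.2 Discretization of the potential

**Lemma 3.2 (Centroid Discretization).** *Let $I$ be an interval with endpoints in $\mathcal Z$, and let $h:I\to[0,1]$ be continuous with $h(t)\ge C^{-1}\operatorname{dist}(t,\partial I)^{1/2}$. Divide $I$ into consecutive cells $I_0,\dots,I_{n+1}$ such that $s\int_{I_j}h=1$ for $1\le j\le n$, and $s\int_{I_j}h\le1$ for the two end cells. Let $t_j$ be the centroid of $h$ on $I_j$. Then, for $\operatorname{Im}z\ge1/s$,*
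$$
\sum_{j=1}^n\log|z-t_j|=s\int_I\log|z-t|\,h(t)\,dt+O(\varepsilon(z)).
$$

*Proof.* Write $L(t)=\log|z-t|$, $x=\operatorname{Re}z$ and $D=D(z)$. The function $L$ is monotone on each side of $x$. An end cell contributes an error of at most $\sup_{I_j}|L|$. Any other cell contributes at most the oscillation of $L$ on it. By Taylor expansion at the centroid, it also contributes at most $|I_j|^2\sup_{I_j}|z-t|^{-2}$. Every cell has length $O(s^{-2/3})$.

**1. Points Close to $\mathcal Z$.** On $I$ we have $-\log s\le L\le\log(|z|+\beta)$. The total error is therefore $O(\log s+\log(2+|z|))$. This is $O(\varepsilon(z))$ if $D\le s^{-1/2}$.

**2. Distant Cells.** Now let $D>s^{-1/2}$, so that every cell has length at most $D/4$. Consider the cells at distance at least $D/2$ from $z$, which include both end cells. On them, $\log(D/2)\le L\le\log(|z|+\beta)$. Summing oscillations shows that they contribute $O(\varepsilon(z))$.

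**3. Nearby Cells.** The remaining cells lie at distance at least $D/4$ from $\partial I$. Their lengths are thus at most $\Delta=C/(s\sqrt D)$. Those at distance at least $\Delta$ from $x$ contribute at most
$$
4\Delta\int_{|t-x|\ge\Delta}|t-x|^{-2}\,dt=8 .
$$
The others lie in $[x-2\Delta,x+2\Delta]$, where the variation of $L$ is at most $2\log(1+2s\Delta)=O(\varepsilon(z))$. ∎

Placing zeros at centroids is a technique of Totik [19]. By (2), the lemma applies to $\rho$ on $[\zeta,\beta]$, to $1-\rho$ on $[\alpha,\zeta]$, to $\rho/2$ on $[\alpha,\beta]$, and to their reflections. With $h=1$ and cells centered at grid points, it gives
$$
\sum_{y\in\Lambda\cap I}\log|z-y|=s\int_I\log|z-t|\,dt+O(\varepsilon(z)). \tag{4}
$$
Indeed, at most two points $y\in\Lambda\cap I$ are not centroids. They lie within $1/(2s)$ of $\partial I$, and so satisfy $|z-y|\ge D(z)/2$.

### 3.3 Growth away from the grid

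For a polynomial $P$, set
$$
\|P\|=\frac1s\sum_{y\in\Lambda\cap[-\beta,\beta]}|P(y)|\,e^{-sy^2/2}.
$$
The next estimate loses no power of $s$. Such a loss would hide the logarithmic term of the barrier.

**Proposition 3.3 (Grid Bernstein–Walsh Inequality).** *There are constants $C_0$ and $C$ such that every polynomial $P$ of degree at most $cs-C_0$ satisfies*
$$
|P(z)|\le C\,e^{s(U(z)-\ell)}\,\|P\|
$$
*whenever $\operatorname{Im}z\ge0$ and $\operatorname{dist}(z,[-\beta,\beta])\ge1$.*

*Proof.* **1. Random Interpolation Nodes.** Apply Lemma 3.2 to $\rho$ on $\pm[\zeta,\beta]$, and call the centroids *particles*. Apply it to $1-\rho$ on $\pm[\alpha,\zeta]$, and call the centroids *holes*. Enumerate all these points as $t_j$. Each density is at most $\frac12$ and each cell has mass $1/s$, so every $t_j$ is at distance at least $1/s$ from both ends of its cell.

Round each $t_j$ independently to one of its two neighbors in $\Lambda$, with probabilities that preserve its mean. A point already in $\Lambda$ is left fixed. The rounded point is $t_j+\xi_j/s$, where $|\xi_j|<1$ and $\mathbb E\xi_j=0$. It lies in the interior of its cell, so the rounded points are distinct.

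Form $X$ from $\Lambda\cap[-\zeta,\zeta]$ by deleting the rounded holes and adding the rounded particles. Then $X\subset\Lambda\cap[-\beta,\beta]$ and $|X|\ge cs-5$. Define
$$
Q(w)=\prod_{y\in X}(w-y),\qquad
Q_0(w)=\prod_{y\in\Lambda\cap[-\zeta,\zeta]}(w-y)\cdot\frac{\prod_{\rm particles}(w-t_j)}{\prod_{\rm holes}(w-t_j)} .
$$
By Lemma 3.2 and (4), $\log|Q_0(w)|=sU(w)+O(\varepsilon(w))$ for $\operatorname{Im}w\ge1/s$.

**2. The Rounding Error.** Let $\operatorname{Im}w\ge1/s$. The $t_j$ are $1/s$-separated, so $\sum_j(s|w-t_j|)^{-2}\le C$. Also, $|w-t|\ge\frac12|w-t_j|$ for real $t$ with $|t-t_j|\le1/s$. Taylor expansion gives
$$
\log|Q(w)/Q_0(w)|=\sum_ja_j(w)\xi_j+O(1),
$$
where the $a_j(w)$ are deterministic and $|a_j(w)|\le(s|w-t_j|)^{-1}$. We now use independence and the bound $\mathbb Ee^{u\xi_j}\le\cosh u\le e^{u^2/2}$. They show that, for some fixed positive integer $p$,
$$
\mathbb E\left|\frac{Q(w)}{Q(w')}\right|\le\exp\big(sU(w)-sU(w')+p\,\varepsilon(w)+p\,\varepsilon(w')\big) \tag{5}
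$$
whenever $\operatorname{Im}w\ge1/s$ and $\operatorname{Im}w'\ge1/s$.

**3. Interpolation.** Take $C_0=6p+6$, so that $\deg(PH^p)<|X|$. Write $z^+=z+i/s$ and $y^+=y+i/s$. Since $Q$ has real zeros, $|Q(z)|\le|Q(z^+)|$. For $y\in X$,
$$
|Q(y^+)|\le\frac{|Q'(y)|}{s}\prod_{j\ge1}(1+j^{-2})\le\frac Cs\,|Q'(y)| .
$$
Lagrange's formula for $PH^p$ on $X$, together with $|z-y|\ge1$, now yields
$$
|P(z)|\,|H(z)|^p\le\frac Cs\sum_{y\in\Lambda\cap[-\beta,\beta]}|P(y)|\,|H(y)|^p\left|\frac{Q(z^+)}{Q(y^+)}\right| .
$$

**4. Averaging.** Take expectations and apply (5). For $|y|\le\beta$, Lemma 3.1(a) gives $U(y^+)\ge U(y)\ge\ell+y^2/2$, and we have $|H(y)|e^{\varepsilon(y^+)}\le C$. For the points $z$ in the statement, $U(z^+)\le U(z)+c/s$ and $e^{\varepsilon(z^+)}\le C|H(z)|$. Substituting these four bounds proves the claim. ∎

Exchanging particles and holes is a familiar device for discrete orthogonal polynomials [2]. Here it keeps the density below $\frac12$, so that independent rounding causes no collisions.

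## 4. Derivation of the order barrier

**Theorem 4.1 (Sharp Moment Barrier).** *There are absolute constants $s_0$ and $C$ such that, for all $s\ge s_0$ and $m\in\mathbb R$,*
$$
\Big|N(s,m)-c_*s-\frac{\log s}{2\gamma_*}\Big|\le C .
$$
*The lower bound is attained by a law whose support is the set of all integers $j$ with $|j-m|\le Bs$, where $B=\beta_*+1+o(1)$. On this support, its probabilities lie between $\frac12$ and $\frac32$ times the density of $\mathcal N(m,s)$. The upper bound also holds for laws of infinite support.*

*Proof.* For a real polynomial $P$, put $f(z)=P(z)e^{-sz^2/2}$. If $G\sim\mathcal N(m,s)$, then $\mathbb EP((G-m)/s)=\sqrt{s/2\pi}\int_{\mathbb R}f$. Poisson summation and a shift of contour give
$$
\int_{\mathbb R}f=\frac1s\sum_{y\in\Lambda}f(y)-2\operatorname{Re}\sum_{j\ge1}e^{2\pi ijm}\,T_j,\qquad
T_j=\int_{\mathbb R+i\eta}f(z)\,e^{2\pi ijsz}\,dz. \tag{6}
$$
Let $A$ be a large constant. We will choose $k$ so that
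$$
sS(k)=\tfrac12\log s\mp A, \tag{7}
$$
with the minus sign in Steps 1–2 and the plus sign in Steps 3–5. By Lemma 3.1(c), this is possible for large $s$, and both choices give
$$
cs=c_*s+\frac{\log s}{2\gamma_*}+O_A(1). \tag{8}
$$
The constants $C$ below do not depend on $A$.

**1. The Aliased Modes below the Barrier.** Let $n=\lfloor cs-C_0\rfloor$ and $\deg P\le n$. Proposition 3.3, (3) and Lemma 3.1(b) give
$$
|T_j|\le C\|P\|\,e^{-2\pi(j-1)s\eta}\int_{\mathbb R}e^{sS-sx^2/C}\,dx\le Ce^{-A}\,e^{-2\pi(j-1)s\eta}\,\|P\| .
$$
For real $|y|\ge\beta+1$, Proposition 3.3 and Lemma 3.1(a) give $|f(y)|\le Ce^{-s(|y|-\beta)^2/2}\|P\|$. Put $\Lambda_0=\Lambda\cap[-\beta-1,\beta+1]$. By (6),
$$
\Big|\int_{\mathbb R}f-\frac1s\sum_{y\in\Lambda_0}f(y)\Big|\le C(e^{-A}+e^{-s/2})\,\|P\|\le\tfrac12\|P\| \tag{9}
$$
once $A$ and $s$ are large.

**2. Positive Weights.** By (9), the quadrature error is a linear functional of the vector $(f(y)/s)_{y\in\Lambda_0}$, of norm at most $\frac12$ on a subspace of $\ell^1(\Lambda_0)$. The Hahn–Banach theorem provides real numbers $e_y$, with $|e_y|\le\frac12$, such that
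$$
\int_{\mathbb R}f=\frac1s\sum_{y\in\Lambda_0}(1+e_y)f(y)\qquad\text{whenever }\deg P\le n .
$$
Consequently,
$$
\mathbb P(J=m+sy)=(1+e_y)(2\pi s)^{-1/2}e^{-sy^2/2},\qquad y\in\Lambda_0,
$$
defines a probability law on $\mathbb Z$ that matches $n$ moments. With (8), this proves the lower bound and the description of the law.

**3. An Obstruction above the Barrier.** Now take the plus sign in (7). Let $t_j$ be the centroids given by Lemma 3.2 for $\rho/2$ on $\pm[\alpha,\beta]$. Set
$$
Q_1(z)=z^{\iota}\prod_{y\in\Lambda\cap[-\alpha,\alpha]}(z-y)\prod_j(z-t_j)^2,
$$
where $\iota\in\{0,1\}$ makes the degree even. Then $\deg Q_1\le cs+2$. The polynomial $Q_1$ vanishes on $\Lambda\cap[-\alpha,\alpha]$ and is nonnegative on $\mathbb R\setminus[-\alpha,\alpha]$.

By Lemma 3.2 and (4), there is a fixed positive even integer $p$ such that
$$
\big|\log|Q_1(z)|-sU(z)\big|\le p\,\varepsilon(z) \tag{10}
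$$
whenever $\operatorname{Im}z\ge1/s$ and $|z|\ge\min(\alpha,1)$. For $\tau\in\{0,\pm\sqrt3\,\eta\}$, take
$$
P(z)=(z-\tau)^2H(z)^pQ_1(z).
$$
Each of these three polynomials is nonnegative on $\Lambda$ and has degree at most $cs+6p+4$.

**4. Its Grid Sum.** Let $y\in\Lambda$ with $|y|>\alpha$, and write $y^+=y+i/s$. We have $Q_1(y)\le|Q_1(y^+)|$ and $|H(y)|/D(y^+)\le C(2+|y|)^6$. Since $\rho\le1$,
$$
U(y^+)-U(y)\le\tfrac12\int_{\mathbb R}\log\big(1+(st)^{-2}\big)\,dt=\frac\pi s .
$$
Thus (10) and Lemma 3.1(a) give $f(y)\le e^{s\ell}(2+|y|)^Ce^{-s(|y|-\beta)_+^2/2}$. At the other grid points $f$ vanishes. Hence
$$
\frac1s\sum_{y\in\Lambda}f(y)\le Ce^{s\ell}. \tag{11}
$$

**5. Its First Aliased Mode.** Define a holomorphic function $F$ on the upper half-plane, independent of $\tau$, by
$$
f(z)e^{2\pi isz}=e^{s\ell}(z-\tau)^2F(z)\,e^{s\varphi(z)} .
$$
By (3), $|F|=|H|^p|Q_1|e^{-sU}$. By (10), therefore,
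$$
(2+|z|)^{-C}\le|F(z)|\le(2+|z|)^C\qquad(\operatorname{Im}z\ge1).
$$
Since $\eta>\pi$, Cauchy's estimate gives $|F'(x+i\eta)|\le(2+|x|)^C$. Replacing $(z-\tau)^2F(z)$ by its value at $i\eta$ thus changes $T_1$ by at most
$$
e^{s\ell+sS}\int_{\mathbb R}|x|(2+|x|)^Ce^{-sx^2/C}\,dx=O(e^{s\ell+sS}/s).
$$
Laplace's method applies to the remaining integral by Lemma 3.1(b), uniformly in $k$. As $|F(i\eta)|\ge1/C$, we obtain
$$
T_1=e^{s\ell+s\varphi(i\eta)}(i\eta-\tau)^2F(i\eta)\sqrt{\frac{2\pi}{s|\varphi''(i\eta)|}}\;(1+o(1)).
$$
The same bounds show that $\sum_{j\ge2}|T_j|=o(|T_1|)$.

The three values of $(i\eta-\tau)^2$ have arguments $\pi/3$, $\pi$ and $5\pi/3$. For one of them, the argument of $e^{2\pi im}T_1$ is within $\pi/3+o(1)$ of zero. For that choice, (6), (7) and (11) give
$$
\int_{\mathbb R}f\le e^{s\ell}\big(C-C^{-1}s^{-1/2}e^{sS}\big)=e^{s\ell}\big(C-C^{-1}e^A\big)<0
$$
when $A$ is large. So $P$ is nonnegative on $\Lambda$ and has negative Gaussian mean. No law on $\mathbb Z$ can then match $\deg P$ moments, and (8) completes the proof. ∎

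The passage from a sampling inequality to positive weights in Step 2 follows Mhaskar, Narcowich and Ward [13]. In gauge theory, saddle contributions to a Poisson sum are known as instantons. Gross and Matytsin [6] used them to explain the Douglas–Kazakov transition, which occurs at $c=\pi^2/2$ in our normalization. Theorem 4.1 shows that positive quadrature survives well beyond that point.

**Corollary 4.2 (Maximal Order of a Grid Step).** *In the setting of Section 2, the highest order of a grid step is finite for every $s$. For $s\ge s_0$ it equals*
$$
\frac{c_*}2\,s+\frac{\log s}{4\gamma_*}+O(1),
$$
*with an error bound independent of $a$, $b$ and $(t,x)$.*

*Proof.* Convolution gives $N(s,0)\le N(js,0)$ for every positive integer $j$, so $N(s,0)$ is always finite. Since $c\le2\beta$, the law constructed in Step 2 has more than $n$ atoms. Both directions of Proposition 2.2 therefore apply. ∎

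**Remark 1 (Infinite Order).** Under diffusion scaling, no grid step has every standard order. If $a\,\delta t/\delta x^2$ is instead unlimited, the transfer of Theorem 4.1 gives an internal law with hyperfinite support that matches all standard Gaussian moments exactly.

## 5. Anisotropic diffusion in several dimensions

On the grid $\delta x\,{}^*\mathbb Z^d$, the covariance of one step in grid units is $\Sigma=\operatorname{st}(a\,\delta t/\delta x^2)$. We use the following inequality of Mhaskar and Saff (see [15, Chapter III]). If $q$ is a complex polynomial of degree at most $n$ and $|u|\ge\sqrt{2n}$, then
$$
|q(u)|e^{-u^2/2}\le\exp\Big(-\int_{\sqrt{2n}}^{|u|}\sqrt{v^2-2n}\,dv\Big)\sup_{v\in\mathbb R}|q(v)|e^{-v^2/2}. \tag{12}
$$
The integral is at least $\frac12(|u|-\sqrt{2n})^2$.

**Theorem 5.1 (Shortest-Vector Barrier).** *Let $\Sigma$ be positive definite, let $m\in\mathbb R^d$, and put $\lambda=\min_{0\ne v\in\mathbb Z^d}v^\top\Sigma v$. Let $s_0$ and $C$ be as in Theorem 4.1.*

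*(i) If $\lambda\ge s_0$, then $N(\Sigma,m)\le c_*\lambda+\frac{\log\lambda}{2\gamma_*}+C$.*

*(ii) Suppose also that $\mathbb Z^d$ has a basis whose Gram–Schmidt vectors, for the inner product $v^\top\Sigma w$, all have squared length at least $\lambda$. Then $N(\Sigma,m)\ge c_*\lambda+\frac{\log\lambda}{2\gamma_*}-C$.*

*(iii) For every $\Sigma$, we have $N(\Sigma,m)\ge n$ for each integer $n\ge0$ with $\sqrt{2n}\le\pi\sqrt\lambda-\sqrt{2(d+1)\log3}$.*

The basis condition in (ii) holds for every diagonal $\Sigma$. It also holds on the open set of $\Sigma$ for which some basis has its first Gram–Schmidt vector strictly shorter than the others.

*Proof.* **1. Projection.** Let $v$ attain $\lambda$. If $J$ matches $n$ moments of $\mathcal N(m,\Sigma)$, then $v^\top J$ is integer-valued and matches $n$ moments of $\mathcal N(v^\top m,\lambda)$. This gives (i).

**2. Successive Conditioning.** Let $v_1,\dots,v_d$ be the basis, let $G\sim\mathcal N(m,\Sigma)$, and put $G_i=v_i^\top G$. This change of coordinates preserves $\mathbb Z^d$. Given $G_1,\dots,G_{i-1}$, the variable $G_i$ is Gaussian, with an affine mean and a constant variance $s_i\ge\lambda$.

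Let $n$ be the least integer that is at least the bound in (ii). Theorem 4.1 is uniform in the mean, so each conditional law can be replaced by a finitely supported law on $\mathbb Z$ that matches $n$ moments. Now integrate the last coordinate out of a polynomial of total degree at most $n$. Both laws give the same polynomial in the remaining coordinates, again of total degree at most $n$. Iterating proves (ii).

**3. A Sampling Estimate.** Put $r=\pi\sqrt\lambda$ and $f(y)=P(y)e^{-|y|^2/2}$, where $P\ne0$ is real and $\deg P\le n$. The transform $\hat f(\xi)=\int f(y)e^{i\xi\cdot y}dy$ is a polynomial of degree at most $n$ times $e^{-|\xi|^2/2}$. Applying (12) on lines through the origin shows that $|\hat f|$ attains its maximum at some $\xi_0$ with $|\xi_0|\le r$. It also shows that, for integers $j\ge1$ and $|\xi|\ge jr$,
$$
|\hat f(\xi)|\le e^{-j^2(r-\sqrt{2n})^2/2}\,\|\hat f\|_\infty\le3^{-j(d+1)}\|\hat f\|_\infty .
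$$
A $2r$-separated set has at most $(j+2)^d\le3^{jd}$ points of norm less than $(j+1)r$. If all its points have norm at least $r$, the sum of $|\hat f|$ over it is therefore at most $\frac12\|\hat f\|_\infty$.

**4. Poisson Summation.** Let $\Lambda=\Sigma^{-1/2}(\mathbb Z^d-m)$ and $V=\det\Sigma^{-1/2}$. The frequency lattice $2\pi\Sigma^{1/2}\mathbb Z^d$ is $2r$-separated. Poisson summation for $f(y)e^{i\xi_0\cdot y}$, combined with Step 3, gives $\frac12\|\hat f\|_\infty\le V\sum_\Lambda|f|$. Poisson summation for $f$ then gives
$$
\Big|\int f-V\sum_\Lambda f\Big|\le\tfrac12\|\hat f\|_\infty\le V\sum_\Lambda|f| .
$$
By the Hahn–Banach theorem, there are numbers $e_y\in[-1,1]$, independent of $P$, such that $\int f=V\sum_\Lambda(1+e_y)f(y)$. This gives a law on $\mathbb Z^d$ with the required moments. It can be replaced by a finitely supported law, because the mean of an integrable random vector in finite dimensions lies in the convex hull of its range. ∎

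## 6. Conclusion and Outlook

The condition $\kappa=3$ belongs to a hierarchy of moment conditions that no grid with diffusion scaling can satisfy in full. We have located the end of this hierarchy up to a bounded number of moments. Each additional order of consistency costs asymptotically $2/c_*\approx0.183$ units of $a\,\delta t/\delta x^2$, however wide the stencil.

Two questions remain open.

1. **General Anisotropy.** We do not know whether $N(\Sigma,m)\sim c_*\lambda$ without the basis condition of Theorem 5.1(ii). The hexagonal quadratic form in two dimensions is a natural test case.

2. **Global Score Error.** Our results concern the local error of one step. They do not determine the best constants in the error of the density, or of its score, after many steps.

## Appendix A. Proof of Lemma 3.1

**1. The Measure.** Let $R(z)=\sqrt{(z^2-\alpha^2)(z^2-\beta^2)}$ be the branch on the closed upper half-plane that is asymptotic to $z^2$. It equals $|R|$ on $(\beta,\infty)$ and $i|R|$ on $(\alpha,\beta)$. It equals $-|R|$ on $(-\alpha,\alpha)$ and on the imaginary axis. Put
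$$
W(z)=\int_\beta^z\frac{t^2-\theta}{R(t)}\,dt .
$$
Let $K'$ and $E'$ be the complementary elliptic integrals. Since $\theta=\beta^2(1-E/K)$, the standard reductions and Legendre's relation give
$$
\int_0^\alpha\frac{t^2-\theta}{|R|}\,dt=\beta(K-E)-\frac{\theta K}\beta=0,\qquad
\int_\alpha^\beta\frac{t^2-\theta}{|R|}\,dt=\beta E'-\frac{\theta K'}\beta=\pi .
$$
The first identity shows that $0<\theta<\alpha^2$. The second shows that (2) defines a continuous $\rho$ that decreases from $1$ to $0$ on $[\alpha,\beta]$. They also give
$$
W(y)=i\pi\rho(y)\quad(\alpha\le y\le\beta),\qquad
W(y)=i\pi+\int_y^\alpha\frac{t^2-\theta}{|R|}\,dt\quad(0\le y\le\alpha).
$$
The last integral is nonnegative, since it vanishes at both endpoints and its integrand changes sign once, from negative to positive. For $y>\beta$ we have $W'(y)\ge1$, so $W(y)\ge y-\beta$. On the imaginary axis,
$$
W(iu)=i\omega(u),\qquad \omega(u)=\pi+\int_0^u\frac{v^2+\theta}{|R(iv)|}\,dv .
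$$
By reflection, $W(-\bar z)=-\overline{W(z)}$. Hence $\operatorname{Im}W=\pi\rho$ on $\mathbb R$.

Put $M=(\alpha^2+\beta^2)/2$, so that $c=M-\theta$. At infinity, $W(z)=z-c/z+O(z^{-3})$. There is no constant term, because it would have to be both real and purely imaginary. It follows that
$$
W(z)=z-\int\frac{\rho(t)}{z-t}\,dt,
$$
since the difference of the two sides vanishes at infinity and has zero imaginary part on $\mathbb R$. In particular, $\int\rho=c$.

Define
$$\varphi(z)=2\pi iz-\int_\beta^zW(t)\,dt,\qquad \ell=U(\beta)-\beta^2/2 .$$
Then (3) holds, and (a) follows from the values of $\operatorname{Re}W$ just computed.

**2. The Saddle.** We have $0<\omega'<1$, and $\omega'\to1$ at infinity. So $\eta$, the solution of $\omega(\eta)=2\pi$, exists, is unique, depends smoothly on $k$, and exceeds $\pi$. Moreover, $\varphi'(i\eta)=0$ and $\varphi''(i\eta)=-\omega'(\eta)<0$.

Integration by parts, using $R'=2z(z^2-M)/R$, gives
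$$
\varphi(z)=z\,(2\pi i-W(z))+\tfrac12R(z)+c\,g(z), \tag{13}
$$
where
$$
g(z)=\int_\beta^z\frac{t\,dt}{R(t)}=\frac12\log\frac{2(z^2-M+R(z))}{\beta^2-\alpha^2}.
$$
Since $\operatorname{Re}g(i\eta)=\gamma$, we obtain $\operatorname{Re}\varphi(i\eta)=S$.

The harmonic function $\operatorname{Re}W$ is nonnegative on the boundary of the first quadrant and equals $\operatorname{Re}z+O(1/|z|)$ at infinity. It is therefore positive inside that quadrant. The ratio $\operatorname{Re}W(x+i\eta)/x$ tends to $\omega'(\eta)$ as $x\to0$ and to $1$ as $x\to\infty$. So it is bounded below by a positive constant, locally uniformly in $k$. Since $\partial_x\operatorname{Re}\varphi=-\operatorname{Re}W$ and $\operatorname{Re}\varphi(x+i\eta)$ is even in $x$, part (b) follows.

**3. Dependence on the Modulus.** Let a dot denote $\partial_k$. From
$$\dot K=\frac{E-(1-k^2)K}{k(1-k^2)}>0,\qquad \dot E=\frac{E-K}k,$$
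one computes
$$
\dot c=4E\dot K=(\alpha^2-\theta)\frac{\dot\alpha}\alpha=(\beta^2-\theta)\frac{\dot\beta}\beta,\qquad
\partial_k\frac{\alpha\beta}2=\frac c{1-k^2}. \tag{14}
$$
In particular, $\dot c>0$. Using (14) and $c=M-\theta$, we get
$$
\partial_k\frac{z^2-\theta}{R}=\frac{\dot c}R\Big(1+\frac{\alpha^2}{z^2-\alpha^2}+\frac{\beta^2}{z^2-\beta^2}\Big)=-\dot c\,\frac d{dz}\frac zR .
$$
Integrate along the imaginary axis from $0$, where $W=i\pi$ for every $k$. This gives
$$\dot\omega(u)=\frac{\dot c\,u}{|R(iu)|}=\dot c\,\partial_u\operatorname{Re}g(iu).$$

By (13), $\operatorname{Re}\varphi(0)=-\alpha\beta/2+c\operatorname{Re}g(0)$, where $\operatorname{Re}g(0)=\frac12\log\frac{1+k}{1-k}$. By (14), the derivative of $\operatorname{Re}\varphi(0)$ in $k$ is $\dot c\operatorname{Re}g(0)$. Finally,
$$
S=\operatorname{Re}\varphi(0)+\int_0^\eta(\omega(u)-2\pi)\,du ,
$$
and the integrand vanishes at $u=\eta$. Differentiating gives $\dot S=\dot c\operatorname{Re}g(i\eta)=\dot c\,\gamma$.

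**4. The Zero.** We have $\gamma\ge\frac12\log\frac{1+k}{1-k}>0$, so $S$ is strictly increasing. As $k\to1$ we have $c\to\infty$, and hence $S\to\infty$. As $k\to0$ we have $\alpha\to0$, $\theta\to0$, $\beta\to\pi$ and $\eta\to\sqrt3\,\pi$. Therefore
$$
S\to\frac{\pi^2}2\log(2+\sqrt3)-\sqrt3\,\pi^2<0 .
$$
This proves (c). ∎
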